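# The Nonlinear Krylov Bottleneck for World Models: Jacobian Elbows, Area Contraction, and Urysohn Width

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear system, the block-Krylov spectrum determines how many latent dimensions multi-horizon prediction needs. We determine what its nonlinear analogue, the spectrum of the stacked trajectory Jacobian, certifies in two settings. States range over the unit ball of $\mathbb R^D$, codes are continuous maps into $q$-dimensional complexes, and error is measured uniformly.

First, suppose that two derivatives are bounded and that the spectrum has an elbow at every state, with $\sigma_r$ at least a small absolute constant and $\sigma_{r+1}\le\varepsilon$. For fixed $r\le q<D$ and $n=q-r+1$, the worst-case error is $\varepsilon\,e^{\Theta(D/n)}$, up to factors polynomial in $n$, until it saturates at a constant.

Second, suppose only that $\sigma_1\cdots\sigma_k$ is small, for some $2\le k\le D$. Then the latent dimension that can be certified is exactly $D-1$. For every $D\ge3$ and $\varepsilon>0$, we construct a smooth system with $\sigma_1\sigma_2\le\varepsilon$ at all states and horizons, for which every code of dimension $D-2$ has error at least $1/5$.

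The construction rests on a flexibility theorem for area-contracting maps. That theorem also settles the question, going back to Gromov and studied by Guth, of which Urysohn widths of a sphere are controlled by $k$-dimensional volumes.

## 1 Introduction

A world model compresses the present state into a code from which the future can be predicted. Choosing the dimension of that code is a global problem, and one would like to solve it with local measurements. For linear dynamics this is possible. Mai et al. [2026] show that the optimal error of a shared rank-$r$ code is the spectral tail of a block-Krylov operator. They suggest products of Jacobians along trajectories as its nonlinear counterpart, and leave global guarantees open.

We study this question for a transition $T:\mathbb R^D\to\mathbb R^D$. Its prediction map is $F_H=(T,T^2,\dots,T^H)$, and its local Krylov operator is $\mathcal K_H(s)=dF_H(s)$. If $\mathcal K_H(s)$ is numerically of rank $r$ at every state, must there be an accurate continuous code of dimension close to $r$?

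Theorem 1 treats maps with bounded derivatives and a uniform spectral elbow. An Eckart–Young inequality survives in this class, with no further dependence on the horizon. However, its constant is exponential in $D$ divided by the number of spare latent dimensions, and this dependence is unavoidable.

Our main results concern what the spectrum certifies without derivative bounds. We use the hypothesis $\sigma_1\cdots\sigma_{r+1}\le\varepsilon$, which makes $\sigma_{r+1}$ small even after compensating for large leading singular values. Theorem 2 shows that a map contracting all areas by an arbitrarily large factor can still take nearly arbitrary values along a suitably embedded submanifold of codimension two. Theorem 3 deduces that a Jacobian that is numerically of rank one everywhere may permit the removal of only one state dimension. Theorem 4 gives the geometric consequence: for $k\ge2$, an upper bound on the $k$-dimensional volume elements of a metric on $S^D$ controls no Urysohn width below $UW_{D-1}$.

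All the lower bounds already occur at horizon one. The obstruction is therefore present before any linearization error accumulates over time.

## 2 Related Work

**Latent dimension and Jacobian spectra.** The linear bottleneck of Mai et al. [2026] is our starting point. Jacobian spectra also underlie contractive autoencoders [Rifai et al., 2011] and the comparison between Jacobian rank and bottleneck rank of Jacot [2023]. Bayer [2026] uses Jacobian rank to bound the dimension of exact differentiable codes from below. We study the converse direction. Active subspace methods [Constantine et al., 2014] give global bounds from an averaged Jacobian Gram matrix, which requires the important directions to agree across states. Here those directions may vary.

**Volume contraction and width.** Guth [2013], following Gromov [1988], considers which Urysohn widths of a metric $g$ on $S^D$ are bounded when $\Lambda^kg\le\Lambda^kg_0$, where $g_0$ is round. The width $UW_{D-1}$ is bounded by the volume–width inequality [Guth, 2017]. Guth's thick tubes, which extend a construction of Zel'dovich, make $UW_{D-2}$ unbounded when $k>D/2$. To our knowledge, the corresponding question for $2\le k\le D/2$ has remained open, beginning with $D=4$ and $k=2$. Theorem 4 resolves every case. Our upper bounds use the Hausdorff-content form of the width inequality [Liokumovich et al., 2022, Papasoglu, 2020], with the constants of Nabutovsky [2022].

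**Maps of low rank.** Kaufman [1979] constructed a $C^1$ map of rank at most one from a cube onto a square. Wenger and Young [2014] used a related self-similar construction to obtain topologically essential Lipschitz maps of deficient rank. Lipschitz maps of rank at most one on a cube factor through trees [Esmayli and Hajłasz, 2022]. For smoother maps, Yomdin [1983] bounds the covering numbers of near-critical values, and the upper bound in Theorem 1 is in that spirit.

**Borrowed techniques.** From Kaufman and Wenger–Young we take the idea of confining full rank to many small cells. We also use the twists of Nash [1954] and the folding of thin tubes from Guth [2013]. The lower bound in Theorem 1 is a high-dimensional version of such a tube, built from random Fourier features [Rahimi and Recht, 2007]. The new ingredient in Theorem 2 is an induction on the number of variables through which a homotopy factors.

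## 3 Theoretical Framework

We first treat regular elbows. We then state the flexibility theorem and derive its two consequences. Each result has a proof sketch, and Appendix A contains the full proofs.

### 3.1 Definitions

Let $B$ be the closed unit ball in $\mathbb R^D$. Singular values are listed in decreasing order, and norms of derivatives are operator norms.

**Definition 1 (Local Krylov operator).** For a differentiable $T:\mathbb R^D\to\mathbb R^D$ with $T(B)\subset B$, set $F_H=(T,\dots,T^H)$ and $\mathcal K_H(s)=dF_H(s)$.

For $T(s)=As$, this operator is $[A;A^2;\dots;A^H]$. Our upper bounds hold for arbitrary maps $F$ into $\mathbb R^N$ and do not depend on $N$. They therefore also apply to stacked rollouts of finitely many action sequences. Our lower bounds are realized by autonomous systems.

**Definition 2 (Latent width).** Define
$$w_q(F)=\inf_{P,\mathcal E,\mathcal D}\ \sup_{s\in B}|F(s)-\mathcal D(\mathcal E(s))|,$$
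where $P$ is a finite simplicial complex of dimension at most $q$, and $\mathcal E:B\to P$ and $\mathcal D:P\to\mathbb R^N$ are continuous.

This is the classical Alexandrov width, applied to a map. It includes all continuous codes in $\mathbb R^q$, and any code it allows can be placed in $\mathbb R^{2q+1}$. For a linear map, $w_q(A)=\sigma_{q+1}(A)$. By Lemma 1(a), allowing discontinuous decoders changes $w_q$ by at most a factor of two.

**Definition 3 (Dilation and Urysohn width).** The $k$-dilation of $F$ is $\operatorname{Dil}_kF=\sup_s\prod_{i\le k}\sigma_i(dF(s))$. For a compact metric space $X$, the width $UW_q(X)$ is the infimum, over continuous maps to $q$-dimensional complexes, of the supremum of the fiber diameters.

**Assumption 1 (Regular $(r,\gamma,\varepsilon)$-elbow).** The map $F$ is $C^2$, and at every $s\in2B$,
$$\|dF\|\le1,\qquad\|d^2F\|\le1,\qquad\sigma_r(dF)\ge\gamma,\qquad\sigma_{r+1}(dF)\le\varepsilon,$$
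where $\gamma,\varepsilon>0$.

### 3.2 The Bottleneck Under a Regular Elbow

**Theorem 1 (Nonlinear Eckart–Young inequality).** *There are absolute constants $C,c,\gamma_0>0$ with the following property. Let $1\le r\le q<D$ and $n=q-r+1$.*

*(a) Under Assumption 1,*
$$w_q(F)\le(q+1)^{(q+1)/n}\,(C/\gamma)^{2D/n}\,\varepsilon .$$

*(b) For every $0<\varepsilon\le\gamma_0$, there is a $C^2$ contraction $T$ with $T(B)\subset B$ such that, for every $H\ge1$, the map $F_H$ has a regular $(r,\gamma_0,\varepsilon)$-elbow and*
$$w_q(F_H)\ge c\min\left\{1,\ n^{-2}\,e^{c(D-r)/n}\,\varepsilon\right\}.$$

*Proof sketch.* The elbow places $F(B)$ within $2\varepsilon$ of exponentially many $r$-dimensional sheets, and the content inequality converts this into (a). For (b), we fold an $n$-dimensional ball of radius $e^{c(D-r)/n}$ into the state space. The transition reads the position along this ball with very small gain, and switches the reading off away from it. The switch depends on a function that is already an output, so it adds no large singular value. □

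**Interpreting the exponent.** Fix $r$, take $\gamma=\gamma_0$, and ask for a small constant error. For large $D$ and $\varepsilon\le D^{-3}$, the least dimension guaranteed to suffice is
$$q=r-1+\Theta\!\left(\max\left\{1,\frac{D}{\log(1/\varepsilon)}\right\}\right).$$
The elbow thus certifies its own rank only when the tail is exponentially small in $D$.

### 3.3 Flexibility of Area-Contracting Maps

**Theorem 2 (Prescribed values in codimension two).** *Let $D\ge3$, let $\Omega\subset\mathbb R^D$ be open, and let $Z\subset\Omega$ be a compact smooth submanifold without boundary, of codimension two and with trivial normal bundle. For every continuous $\varphi:Z\to\mathbb R^N$ and all $\varepsilon,\eta>0$, there are $F\in C_c^\infty(\Omega,\mathbb R^N)$ and an embedding $\iota:Z\to\Omega$, isotopic to the inclusion, such that*
$$\operatorname{Dil}_2F<\varepsilon,\qquad\sup_Z|F\circ\iota-\varphi|<\eta .$$

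*Proof sketch.* We start from $F=0$ and change it inside successively thinner tubes around $Z$. We show by induction on $j$ that any homotopy factoring through $j$ real variables can be approximately carried out. For $j=1$, the homotopy creates no area.

For the inductive step, a staircase map of mesh $1/\lambda$ confines the dependence on all $j$ variables to about $\lambda^j$ small cells. We arrange that each cell can be reached through a region of rank one. All cells can then be crossed simultaneously in a tube of radius about $1/\lambda$, stretched by a factor $\lambda$ in one direction. Its volume is of order $1/\lambda$, and a helix fits it into any given neighborhood. The remaining homotopy locally involves only $j-1$ variables. □

### 3.4 The Bottleneck Under Volume Contraction

**Theorem 3 (Exactly one dimension can be removed).** *Let $D\ge3$ and $\varepsilon>0$.*

*(a) If $F$ is $C^1$ and $\operatorname{Dil}_kF\le\varepsilon$ on $B$ for some $1\le k\le D$, then $w_{D-1}(F)\le CD\varepsilon^{1/k}$, with $C$ absolute.*

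*(b) There is a $C^\infty$ transition $T:\mathbb R^D\to\frac12B$ such that, for every $H\ge1$ and every $s$,*
$$\sigma_1(\mathcal K_H(s))\,\sigma_2(\mathcal K_H(s))\le\varepsilon,\qquad\text{while}\qquad w_{D-2}(F_H)\ge\tfrac15 .$$
*In particular, $\operatorname{Dil}_kF_H\le\varepsilon^{k/2}$ for every $2\le k\le D$.*

*Proof sketch.* In (a), the image has small $D$-dimensional volume. For (b), apply Theorem 2 to a sphere $S^{D-2}$, sending it approximately onto a round sphere in $\mathbb R^{D-1}$. Any accurate predictor then covers an open set in $\mathbb R^{D-1}$, stably under perturbation. A predictor factoring through a $(D-2)$-complex cannot do so. □

### 3.5 Consequence for Urysohn Width

Write $\Lambda^kg\le\Lambda^kg_0$ when every tangent $k$-dimensional parallelepiped has $g$-volume at most its $g_0$-volume.

**Theorem 4 (Widths controlled by $k$-volumes).** *Let $D\ge3$, $1\le k\le D$, and $q\ge0$. Let $g_0$ be the unit round metric on $S^D$. Then*
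$$\sup\left\{UW_q(S^D,g):\ g\text{ smooth Riemannian},\ \Lambda^kg\le\Lambda^kg_0\right\}$$
*is finite if and only if $k=1$ or $q\ge D-1$.*

*Proof sketch.* The finite cases follow from the diameter bound and the known volume–width inequality. For the others, pull back the Euclidean metric by a map from Theorem 2, and add a small multiple of $g_0$. □

## 4 Analytic Illustrations and Results

Table 1 compares the linear setting with the two nonlinear ones.

**Table 1: What the local Krylov spectrum certifies.**

| Setting | Spectral hypothesis | Worst-case conclusion |
|---|---|---|
| Linear | $\sigma_{r+1}\le\varepsilon$ | Error $\varepsilon$ at dimension $r$ |
| Two bounded derivatives, $r$ fixed | $\sigma_r\ge\gamma_0$, $\sigma_{r+1}\le\varepsilon$ | Error $\min\{1,\varepsilon e^{\Theta(D/n)}\}$ at dimension $r-1+n$, up to $\mathrm{poly}(n)$ |
| Smooth, no derivative bound | $\sigma_1\cdots\sigma_k\le\varepsilon$, $k\ge2$ | Error $O(D\varepsilon^{1/k})$ at dimension $D-1$, constant error below it |

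A scaling calculation shows why Theorem 2 needs more than one tube. A single thick tube has the form $S^1(\delta)\times[0,\delta]\times[0,L]^{D-2}$, and is mapped onto a unit cube by forgetting the circle. Folding it into $B$ requires $\delta^2L^{D-2}\lesssim1$. Its $k$-dilation is therefore at least of order
$$\delta^{-1}L^{-(k-1)}\gtrsim L^{D/2-k},$$
which tends to zero only for $k>D/2$. Our construction reaches $k=2$ by assigning the small full-rank cells to one tube and the lower-rank connections between them to much thinner tubes.

## 5 Discussion & Conclusion

### 5.1 Discussion

In a linear system, a direction of small gain contributes little because one can only travel a bounded distance along it. In a nonlinear system, directions of small gain can follow long folded submanifolds. Under a regular elbow, the room available for folding is exponential in $D$, which accounts for the constant in Theorem 1. Without derivative bounds, folding can be repeated at smaller scales, and only the restriction coming from total volume remains.

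### 5.2 Limitations & Future Work

The lower bounds concern uniform error and worst-case systems. They do not address average error under a data distribution or the behavior of trained networks. The upper bounds are existence results and do not control the Lipschitz constant of the encoder.

The derivatives of the transition in Theorem 3(b) are not bounded uniformly in $\varepsilon$. We do not settle the intermediate class with a Lipschitz bound but no curvature bound. Theorem 1 determines the order of the exponent for fixed $r$, but not its constant.

### 5.3 Conclusion

The Krylov bottleneck extends to nonlinear systems with a regular elbow, at a cost exponential in the state dimension per spare latent dimension. For $k\ge2$, contraction of $k$-volumes alone certifies dimension $D-1$ and no less. The same construction determines which Urysohn widths of a sphere are controlled by $k$-volumes.

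## A Full Proofs

### A.1 Standard Tools

**Lemma 1.** *Let $F:B\to\mathbb R^N$ be continuous.*

*(a) Suppose that $\mathcal E$ is a continuous map from $B$ to a $q$-complex, and that $F$ maps each fiber to a set of diameter less than $\delta$. Then $w_q(F)\le\delta$.*

*(b) Let $\pi:\mathbb R^N\to\mathbb R^{q+1}$ be an orthogonal projection. If a continuous $\iota:S^q\to B$ satisfies $|\pi F(\iota(z))-Rz|\le\eta<R$ for all $z$, then $w_q(F)\ge R-\eta$.*

*Proof.* (a) By compactness, we may take the complex to be finite and subdivide it until the preimage of each open vertex star has $F$-diameter less than $\delta$. At each vertex, let $\mathcal D$ be a value of $F$ on that preimage, or zero if it is empty. Extend linearly. Then $\mathcal D(\mathcal E(s))$ is a convex combination of points within $\delta$ of $F(s)$.

(b) Suppose a code has error less than $R-\eta$. By approximation, take $\mathcal D$ piecewise linear. Extend $\iota$ over the $(q+1)$-ball, using convexity of $B$. The map $G=\pi\mathcal D\mathcal E\iota$ satisfies $|G(z)-Rz|<R$ on $S^q$. It has degree one about the origin, so its image contains an open set. But that image lies in finitely many affine $q$-planes, a contradiction. □

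The Hausdorff content $HC_m$ of a set is the infimum of $\sum_i r_i^m$ over its covers by balls of radii $r_i$.

**Content inequality** [Nabutovsky, 2022]. *There is an absolute $c_0$ with the following property. Let $X$ be a compact metric space and $m\ge1$ an integer. If every ball of radius $R$ in $X$ has $HC_m<(R/(c_0m))^m$, then $UW_{m-1}(X)\le2R$.*

When this applies to $X=F(B)$, Lemma 1(a) gives $w_{m-1}(F)\le2R$.

### A.2 Proof of Theorem 1

**Upper bound.** A constant decoder gives $w_q(F)\le1$, so we may assume $\varepsilon\le\gamma/4$.

Fix $s_0\in B$. Let $V$ be the span of the top $r$ right singular vectors of $dF(s_0)$, and let $\Pi$ be the orthogonal projection onto $dF(s_0)V$. For $|s-s_0|\le\gamma/2$, we have $\|dF(s)-dF(s_0)\|\le\gamma/2$. Hence, at such $s$,
$$|\Pi\,dF\,a|\ge\tfrac\gamma2|a|\ \ (a\in V),\qquad|\Pi\,dF\,b|\le\tfrac\gamma2|b|\ \ (b\perp V),\qquad\|(I-\Pi)dF\|\le\gamma.\tag{1}$$

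Let $v$ be a unit vector in $\ker(\Pi\,dF(s))$. The space $\ker(\Pi\,dF(s))^\perp\oplus\mathbb Rv$ has dimension $r+1$, so it contains a unit vector $a+tv$ with $|dF(a+tv)|\le\varepsilon$. Since $\sigma_r(\Pi\,dF)\ge\gamma/2$, we get $|a|\le2\varepsilon/\gamma\le1/2$, and so $|t|\ge\sqrt3/2$. Applying $I-\Pi$ gives $|t|\,|dF\,v|\le3\varepsilon$. Therefore
$$|dF(s)v|\le4\varepsilon.\tag{2}$$

Now take $s=s_0+a+b$ with $a\in V$, $b\perp V$, and $|s-s_0|\le\gamma/5$. Move $b$ linearly to zero while adjusting $a$ to keep $\Pi F$ constant. By (1), this differential equation has $|\dot a|\le|\dot b|$. The path has length at most $\sqrt2\gamma/5$, so it stays in the region where (1) holds. By (2), $F(s)$ is within $2\varepsilon$ of the sheet $F(\Delta)$, where $\Delta$ is the disc of radius $\gamma/2$ about $s_0$ in $s_0+V$. On $\Delta$, the map $F$ multiplies distances by factors between $\gamma/2$ and $1$.

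A $\gamma/5$-net of $B$ gives at most $(11/\gamma)^D$ such sheets. Let $R\ge\varepsilon$. The part of a sheet inside a ball of radius $3R$ has a parameter set of diameter at most $12R/\gamma$. It therefore has an $\varepsilon$-net of size at most $(25R/(\gamma\varepsilon))^r$. Covering by balls of radius $6\varepsilon$ centered in $F(B)$, we find that each $R$-ball of $F(B)$ has
$$HC_{q+1}\le(11/\gamma)^D(25/\gamma)^r\,6^{q+1}R^r\varepsilon^n.$$
Since $r,q+1\le D$, this is less than $(R/(c_0(q+1)))^{q+1}$ for $R=(q+1)^{(q+1)/n}(C/\gamma)^{2D/n}\varepsilon$ and large absolute $C$. The content inequality proves (a).

**Reduction of the lower bound to one step.** Suppose that $\|dT\|\le1/2$ and $\|d^2T\|\le1/4$ everywhere, and that $|T(0)|\le1/2$. Then $T(B)\subset B$. The chain rule and induction give
$$\|dT^h\|\le2^{-h},\qquad\|d^2T^h\|\le2^{-h}-4^{-h}.$$
Thus $F_H$ satisfies the derivative bounds of Assumption 1. Moreover, $\mathcal K_H(s)=A\,dT(s)$, where $A=[I;dT(Ts);\dots]$ satisfies $|v|\le|Av|\le2|v|$. Hence
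$$\sigma_i(dT)\le\sigma_i(\mathcal K_H)\le2\sigma_i(dT),\qquad w_q(F_H)\ge w_q(T).$$

Put $d=D-r$ and $L=e^{c_1d/n}$, for a small absolute $c_1$. If $L<80$, let $T$ be diagonal, with $r$ entries $1/2$, $n$ entries $\varepsilon/2$, and the rest zero. Then $w_q(T)=\varepsilon/2$, which suffices. Assume from now on that $L\ge80$.

**Folding a large ball.** Let $m=\lfloor d/2\rfloor$. Since $L\ge80$ and $c_1$ is small, $m$ is large and $m\ge n$. Let $W$ be an $m\times n$ standard Gaussian matrix, and set
$$\phi(y)=m^{-1/2}(\cos Wy,\sin Wy)\in S^{d-1}.$$
With probability at least $1-e^{-m/2}$, we have $\|W\|\le3\sqrt m$, so $\phi$ is $3$-Lipschitz.

Write $\langle\phi(y),\phi(y')\rangle=K(y-y')$. For $|v|\ge2$, we have $\mathbb EK(v)\le e^{-2}$, and Hoeffding's inequality gives $\Pr(K(v)>0.3)\le e^{-m/80}$. The annulus $2\le|v|\le2L$ has a $1/20$-net of size at most $(81L)^n\le e^{3c_1d}$. For small $c_1$, a union bound gives a $3$-Lipschitz $\phi$ with $K\le0.45$ on the annulus. Consequently,
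$$|y|,|y'|\le L,\quad|\phi(y)-\phi(y')|\le1\quad\Longrightarrow\quad|y-y'|<2.\tag{3}$$

**Reading the position.** Let $\{y_i\}$ be a maximal $1/30$-separated subset of the ball of radius $L$, and put $x_i=\phi(y_i)$. On $U=\{x:\min_i|x-x_i|<0.4\}$, define
$$u_i(x)=\left(\tfrac14-|x-x_i|^2\right)_+,\qquad Y(x)=\frac{\sum_iu_i(x)^p\,y_i}{\sum_iu_i(x)^p},\qquad p=n+3.$$
By (3), the points $y_i$ active at any $x$ are within $2$ of one another, so there are at most $121^n$ of them. Also $\max_iu_i\ge0.09$ on $U$. Hölder's inequality gives $\sum u_i^{p-l}\le C\sum u_i^p$ for $l=1,2$. Differentiating after subtracting one active $y_i$, we obtain
$$|Y|\le L,\qquad\|dY\|\le Cn,\qquad\|d^2Y\|\le Cn^2.$$
By (3), we also have $|Y(\phi(y))-y|\le2$ for $|y|\le L$.

Every bounded $1$-Lipschitz function on $\mathbb R^d$ is within $1/100$ of a smooth function whose first two derivatives are bounded by an absolute constant. This follows from Lasry–Lions regularization [Lasry and Lions, 1986] and mollification. Apply it to $\min\{1,\min_i|x-x_i|\}$, and compose with a smooth step that rises from $0$ at $0.15$ to $1$ at $0.3$. The resulting $b:\mathbb R^d\to[0,1]$ has absolutely bounded first and second derivatives. It vanishes at $\phi(y)$ for $|y|\le L$, and equals $1$ outside $U$.

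**The transition.** Use coordinates $(s',t,x)\in\mathbb R^{r-1}\times\mathbb R\times\mathbb R^d$. Let $\psi$ be a fixed smooth function equal to $1$ below $0.2$ and to $0$ above $0.8$. Put
$$f=b(x)+\tfrac1{10}\arctan t,\qquad\alpha=\min\{\varepsilon/n^2,1/L\},\qquad G=(s',\,f,\,\alpha\psi(f)Y(x),\,0)\in\mathbb R^D.$$
The support of $\psi(f)$ lies over $U$, so $G$ is globally $C^2$. Since $\alpha L\le1$ and $\alpha n^2\le1$, its first two derivatives and $|G(0)|$ are absolutely bounded.

Apart from the term $\alpha\psi(f)dY$, every row of $dG$ lies in the span of $ds'$ and $df$. Hence $\sigma_{r+1}(dG)\le C\varepsilon$. The first $r$ rows give $\sigma_r(dG)\ge1/170$ for $|t|\le4$. For a small absolute $c_2$, the map $T(s)=c_2G(2s)$ therefore satisfies the conditions of the reduction, and each $F_H$ has a regular $(r,\gamma_0,\varepsilon)$-elbow.

Let $R=\alpha L/20$. For $z=(z',z_0,z'')\in S^q\subset\mathbb R^{r-1}\times\mathbb R\times\mathbb R^n$, define
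$$\iota(z)=\tfrac12\big(Rz',\ \tan(10Rz_0),\ \phi(Rz''/\alpha)\big)\in B.$$
The first $q+1$ coordinates of $G(2\iota(z))$ are within $2\alpha\le R/2$ of $Rz$. Lemma 1(b) gives
$$w_q(T)\ge c_2R/2=(c_2/40)\min\{1,\varepsilon L/n^2\}.\qquad\square$$

### A.3 Proof of Theorem 2

Fix $\Omega$, $Z$, $N$, and $\varepsilon$. Let $g_E$ be the Euclidean metric and $g_Z$ its restriction to $Z$. Write $\mathbb D_\rho$ for the closed disc of radius $\rho$ in $\mathbb R^2=\mathbb C$.

Call a smooth map $\varphi:Z\to\mathbb R^N$ **attained** if $\varphi=F\circ\iota$ for some $F\in C_c^\infty(\Omega,\mathbb R^N)$ with $\operatorname{Dil}_2F<\varepsilon$ and some embedding $\iota$ isotopic in $\Omega$ to the inclusion. The zero map is attained. We must show that attained maps are uniformly dense.

The first lemma allows any modification whose dilation is bounded independently of the radius of the tube.

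**Lemma 2 (Transplanting).** *Let $\varphi$ be attained, and let $C_0<\infty$. There is $\rho>0$ with the following property. Suppose $G:\mathbb D_\rho\times Z\to\mathbb R^N$ is smooth, equals $\varphi(z)$ near $|w|=\rho$, and has $\operatorname{Dil}_2G\le C_0$ for the metric $|dw|^2+g_Z$. Then $z\mapsto G(h(z),z)$ is attained for every smooth $h:Z\to\operatorname{int}\mathbb D_\rho$.*

*Proof.* Let $(F,\iota)$ witness that $\varphi$ is attained. We use two operations.

*Flattening.* Choose an orthonormal normal frame $\nu_1,\nu_2$, and set $e(w,z)=\iota(z)+w_1\nu_1(z)+w_2\nu_2(z)$. Given $\delta>0$, for small $\rho$ this is an embedding that distorts tangent lengths by at most $1+\delta$, relative to $|dw|^2+\iota^*g_E$.

Choose a smooth radial $(1+\delta)$-Lipschitz map $P:\mathbb D_\rho\to\mathbb D_\rho$ that is zero near the center and the identity near the boundary. On the tube, replace $F$ by $F\circ e\circ(P\times\mathrm{id})\circ e^{-1}$. The dilation grows by at most $(1+\delta)^6$, so it stays below $\varepsilon$ for small $\delta$. After shrinking $\rho$,
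$$F(e(w,z))=\varphi(z),\qquad e^*g_E\ge\tfrac12(|dw|^2+\iota^*g_E).$$

*Twisting.* Given a smooth $f:Z\to\mathbb R$ and $M>0$, set
$$\iota'(z)=e\left(\tfrac\rho2\exp(2iMf(z)/\rho),\,z\right).$$
This is a graph in the tube, so it is isotopic to $\iota$. It satisfies $F\circ\iota'=\varphi$ and $\iota'^*g_E\ge\frac12(\iota^*g_E+M^2df^2)$.

Flatten and twist once for each of the $D$ coordinate functions of the original inclusion. Then flatten once more. We obtain a tube on which $F\circ e=\varphi(z)$ and
$$e^*g_E\ge\tfrac12|dw|^2+2^{-D-1}M^2g_Z.$$
Take $M$ large and rescale $w$, shrinking $\rho$ accordingly. Then $e^*g_E\ge M_1^2(|dw|^2+g_Z)$ with $C_0/M_1^2<\varepsilon$. Replacing $F$ on this tube by $G\circ e^{-1}$ keeps the dilation below $\varepsilon$. The required embedding is $z\mapsto e(h(z),z)$. □

The second lemma replaces a coordinate by a nearby function with a much smaller gradient.

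**Lemma 3 (Slow coordinate on a helix).** *For every $\rho>0$ and all sufficiently large $\lambda$, there are a smooth curve $c(t)=(h_0(t),t)$, an open neighborhood $U\subset\mathbb D_{3\rho/4}\times\mathbb R$ of it, and a smooth $\tilde t:U\to\mathbb R$ with*
$$|\tilde t(w,t)-t|\le1/\lambda,\qquad|d\tilde t|\le C/\lambda.$$
*There are also smooth cutoffs $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$, supported in $U$, and satisfying $|d\chi_i|\le C\lambda$. They can be chosen so that $\chi_i=1$ near $\operatorname{supp}\chi_{i+1}$ for $i=1,2$, and $\chi_3=1$ on the curve. The constant $C$ is absolute.*

*Proof.* Let $\Gamma$ be a periodic unit-speed parametrization of a smooth simple closed curve of length at least $5$ in $\mathbb D_{\rho/2}$. There is $\delta_0>0$ such that
$$|\Gamma(a)-\Gamma(b)|\ge\min\{\delta_0,|a-b|/2\}\qquad\text{for }|a-b|\le2.$$
Take $\lambda>\max\{1/\delta_0,1/\rho\}$ and $h_0(t)=\Gamma(2\lambda t)$. If $|c(t)-c(t')|\le1/\lambda$, then $|2\lambda t-2\lambda t'|\le2$, and the preceding inequality gives
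$$|t-t'|\le\lambda^{-2}.\tag{4}$$

Let $U$ be the $1/(8\lambda)$-neighborhood of the curve. Take a smooth partition of unity $\{\pi_k\}$ on $\mathbb R^3$ with bounded overlap, supports of diameter at most $1/(8\lambda)$, and $|d\pi_k|\le C\lambda$. For each support meeting $U$, choose $t_k$ so that the support lies within $1/(4\lambda)$ of $c(t_k)$. Set $\tilde t=\sum_k\pi_kt_k$ on $U$.

The first estimate is immediate. By (4), the values $t_k$ active at a point differ by at most $\lambda^{-2}$. Since $\sum_kd\pi_k=0$, we get $|d\tilde t|\le C/\lambda$. The cutoffs are mollified functions of the distance to the curve. □

The third lemma constructs the staircase map. Write points of $\mathbb R^j$ as $(t,x,y)\in\mathbb R\times\mathbb R^{j-2}\times\mathbb R$. When $j=2$, the variable $x$ is absent.

**Lemma 4 (Staircase with exposed cells).** *Let $j\ge2$, and let $\lambda\ge8$ be an integer. There are*

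- *a diffeomorphism $\Theta$ of $\mathbb R^j$,*
- *a smooth coordinatewise map $S(\zeta)=(S_1(\zeta_1),\dots,S_j(\zeta_j))$ with bounded derivative,*
- *a smooth function $\beta(t,x)\in[0,1]$, and*
- *an integer-valued function $a(t)$, locally constant near $\operatorname{supp}\beta$,*

*such that $\Phi=S\circ\Theta$ has the following properties on $\{1/4\le y\le3/4\}$, with $C=C(j)$.*

1. *$|\Phi-\mathrm{id}|\le C/\lambda$, $\ |\partial_t\Phi|\le C\lambda$, and $|\partial_x\Phi|+|\partial_y\Phi|\le C$.*
2. *$|\partial_t\beta|\le C\lambda^2$ and $|\partial_x\beta|\le C\lambda$.*
3. *If $(t,x)\in\operatorname{supp}\beta$ and $|\lambda y-a(t)|>1$, then $\operatorname{rank}d\Phi\le1$.*
4. *If $(t,x)$ is not in the interior of $\{\beta=1\}$, then some $S_i$ is constant near $\Theta_i(t,x,y)$.*

*Proof.* Fix a smooth $b\ge0$ of integral one, supported in $[-1/20,1/20]$. Define two staircases by $A(0)=A_*(0)=0$ and
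$$A'(\tau)=\sum_{k\in\mathbb Z}b(\tau-k),\qquad A_*'(\tau)=\sum_{k\in\mathbb Z}b(\tau-\lambda k).$$
Then $|A(\tau)-\tau|\le1$ and $|A_*(\tau)-\tau/\lambda|\le1$.

Put $\xi=\lambda^2t-\lambda y$ and $\upsilon=\lambda y$. Choose a smooth $\theta(\xi,\upsilon)\in[0,1]$ with absolutely bounded gradient. Require it to equal $1$ where both $\operatorname{dist}(\xi,\lambda\mathbb Z)$ and $\operatorname{dist}(\upsilon,\mathbb Z)$ are at most $1/20$, and to be supported where both are at most $1/10$. Set
$$\Theta=\left(\xi,\ \big(\lambda x_i+\tfrac12\theta(\xi,\upsilon)\big)_{i=1}^{j-2},\ \upsilon\right),\qquad S=\lambda^{-1}(A_*,A,\dots,A).$$
The map $\Theta$ is a diffeomorphism because it is triangular in $(\xi,\upsilon,x)$. Property 1 follows directly from these formulas.

Consider the numbers $\operatorname{dist}(\lambda^2t,\mathbb Z)$ and $\operatorname{dist}(\lambda x_i+\frac12,\mathbb Z)$. Let $\beta$ be a product of fixed periodic bumps, equal to $1$ where all these numbers are at most $0.15$, and supported where all are at most $0.2$. This gives property 2. Let $a(t)\in\{0,\dots,\lambda-1\}$ be the residue modulo $\lambda$ of the integer nearest to $\lambda^2t$.

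For property 3, take $(t,x)\in\operatorname{supp}\beta$. Suppose first that $(\xi,\upsilon)\in\operatorname{supp}\theta$. Then $\upsilon$ is within $0.1$ of an integer $a'\in[0,\lambda-1]$, and $\lambda^2t=\xi+\upsilon$ is within $0.2$ of $a'+\lambda\mathbb Z$. Thus $a'=a(t)$ and $|\lambda y-a(t)|\le0.1$.

So if $|\lambda y-a(t)|>1$, then $\theta$ vanishes near the point. In that case at least one of $A_*(\xi)$ and $A(\upsilon)$ is locally constant. Each $\lambda x_i$ is at distance at least $0.3$ from $\mathbb Z$, so all middle coordinates of $\Phi$ are locally constant too. Hence the rank is at most one.

For property 4, suppose no $S_i$ is locally constant at $\Theta_i$. Then $\xi$ and $\upsilon$ are within $1/20$ of their lattices, so $\theta=1$. It follows that $\operatorname{dist}(\lambda^2t,\mathbb Z)\le0.1$ and $\operatorname{dist}(\lambda x_i+\frac12,\mathbb Z)\le0.05$. Therefore $\beta=1$ near $(t,x)$. □

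We can now carry out the induction.

**Proposition 1 (Moves in $j$ variables).** *Let $\varphi$ be attained. Suppose that $\varphi=\Psi\circ u$ on an open set $O\subset Z$, where $u:O\to\mathbb R^j$ and $\Psi:\mathbb R^j\to\mathbb R^N$ are smooth. For every $v\in C_c^\infty(O,\mathbb R^j)$ and $\eta>0$, there is $v'\in C_c^\infty(O,\mathbb R^j)$ with $\sup|v'-v|<\eta$ such that the map equal to $\Psi\circ(u+v')$ on $O$, and to $\varphi$ elsewhere, is attained.*

*Proof.* For $j=1$ and any $\rho$, take a cutoff $\chi$ supported in the interior of $\mathbb D_\rho$, with $\chi(0)=1$. Set $G(w,z)=\Psi(u(z)+\chi(w)v(z))$ over $O$, and $G=\varphi(z)$ elsewhere. Over $O$ this map has rank at most one, so $\operatorname{Dil}_2G\le\operatorname{Dil}_2\varphi$. Lemma 2 with $h=0$ gives the claim with $v'=v$.

Let $j\ge2$, and assume the proposition for $j-1$. By treating the components of $v$ successively and adding the errors, we may assume that only its last component is nonzero. Write
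$$u=(f,x,y_0),\qquad u+v=(f,x,y_1).$$
Choose $\psi_1,\psi_2\in C_c^\infty(O,[0,1])$ such that $\psi_1=1$ near $\operatorname{supp}\psi_2$, and $\psi_2=1$ on an open neighborhood $O'$ of $\operatorname{supp}v$. After an affine change of the last coordinate, absorbed into $\Psi$, we may assume that $y_0,y_1\in[1/4,3/4]$ on $\operatorname{supp}\psi_1$.

Below, $C$ may depend on $\varphi,\Psi,u,v,\psi_1,\psi_2$, but not on $\rho$ or $\lambda$.

**Step 1: a map on the tube.** Given $\rho$, take a large integer $\lambda$ and the objects of Lemmas 3 and 4. Pull back $\tilde t$ and the $\chi_i$ by $(w,z)\mapsto(w,f(z))$, keeping their names. Over $\operatorname{supp}\psi_1$, wherever these functions are defined,
$$|\tilde t-f|\le1/\lambda,\qquad|d\tilde t|\le C/\lambda,\qquad|d\chi_i|\le C\lambda.\tag{5}$$

For an integer $a$, define an increasing diffeomorphism of $\mathbb R$ by
$$\kappa_a(y)=\lambda^{-1}\big(y+\arctan(\lambda y-a)\big).$$
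It satisfies
$$0<\kappa_a'\le2,\qquad\kappa_a'(y)\ge\tfrac12\ \text{ if }|\lambda y-a|\le1,\qquad\kappa_a(1)-\kappa_a(0)\le5/\lambda.\tag{6}$$

Set $\tau=\chi_3\,\beta(\tilde t,x)$, extended by zero. By (5) and property 2, $|d\tau|\le C\lambda$. Near $\operatorname{supp}\tau$, put $a=a(\tilde t)$ and define $y(w,z)$ by
$$\kappa_a(y)=(1-\tau)\kappa_a(y_0)+\tau\kappa_a(y_1).\tag{7}$$
Elsewhere put $y=y_0$. This function is smooth, since $a$ is locally constant near $\operatorname{supp}\tau$ and (7) gives $y_0$ when $\tau=0$. It lies between $y_0$ and $y_1$. Finally, define
$$p=\big(f+\chi_1\psi_1(\tilde t-f),\ x,\ y\big),\qquad G=\Psi\big(p+\chi_2\psi_2(\Phi(p)-p)\big).\tag{8}$$
The map $G$ equals $\varphi(z)$ near $|w|=\rho$ and for $z\notin\operatorname{supp}\psi_1$. It therefore extends smoothly to $\mathbb D_\rho\times Z$.

**Step 2: the dilation is bounded independently of $\rho$.** It suffices to work over $\operatorname{supp}\psi_1$, where the argument of $\Psi$ stays in a fixed compact set. By (5), the first coordinate of $p$ has derivative at most $C$. Near $\operatorname{supp}(\chi_2\psi_2)$, that coordinate equals $\tilde t$, so property 1 gives
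$$|d(\Phi\circ p)|\le C\lambda|d\tilde t|+C+C|dy|\le C(1+|dy|).$$
Also $|d(\chi_2\psi_2)|\,|\Phi(p)-p|\le C$. Consequently,
$$\|dG\|\le C(1+|dy|).\tag{9}$$

Let $\Sigma=\operatorname{supp}\tau\cap(\mathbb D_\rho\times\operatorname{supp}v)$. There are three cases.

- Outside $\Sigma$, we have $y=y_0$ locally, so (9) bounds $\|dG\|$.
- At a point of $\Sigma$ with $|\lambda y-a|\le1$, differentiating (7) and using (6) gives $|dy|\le C(1+|d\tau|/\lambda)\le C$. Again (9) bounds $\|dG\|$.
- At a point of $\Sigma$ with $|\lambda y-a|>1$, we have $G=\Psi(\Phi(\tilde t,x,y))$ nearby and $(\tilde t,x)\in\operatorname{supp}\beta$. Property 3 gives $\operatorname{rank}dG\le1$.

Hence $\operatorname{Dil}_2G\le C_0$, with $C_0$ independent of $\rho$ and $\lambda$.

Now take $\rho$ from Lemma 2 for this $C_0$. Then fix $\lambda$ large enough for Lemma 3, and large enough that the errors $C/\lambda$ below are less than $\eta/2$. Extend $f$ smoothly from a neighborhood of $\operatorname{supp}\psi_1$ to $Z$, and restrict $G$ to the graph $w=h_0(f(z))$. By Lemma 2, the resulting map $\varphi_1$ is attained.

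All three cutoffs $\chi_i$ equal $1$ on this graph. By (8), $\varphi_1=\Psi\circ u_1$ on $O$, where $u_1-u$ is compactly supported in $O$. Writing $\tilde f$ and $y_*$ for the restrictions of $\tilde t$ and $y$ to the graph, we have
$$|u_1-u|\le C/\lambda\ \text{ on }O\setminus O',\qquad u_1=\Phi(\tilde f,x,y_*)\ \text{ on }O'.\tag{10}$$
Moreover, $y_*=y_1$ outside $\operatorname{supp}v$ and wherever $\beta(\tilde f,x)=1$.

**Step 3: completing the move with fewer variables.** On $O'$, define
$$\zeta^\ell=\Theta\big(\tilde f,\ x,\ (1-\ell)y_*+\ell y_1\big),\qquad0\le\ell\le1.$$
Then $\varphi_1=\Psi\circ S\circ\zeta^0$ on $O'$. This homotopy is stationary outside the compact set $Q=\overline{\{y_*\ne y_1\}}\subset O'$. On $Q$, the point $(\tilde f,x)$ is not in the interior of $\{\beta=1\}$. Property 4 and compactness therefore give $\delta>0$ with the following property: for each $(\ell,z)\in[0,1]\times Q$, some $S_i$ is constant on the interval of radius $4\delta$ about $\zeta_i^\ell(z)$.

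Choose $0=\ell_0<\dots<\ell_M=1$ with $\sup|\zeta^{\ell_{m+1}}-\zeta^{\ell_m}|<\delta$. Cover $Q$ by finitely many open sets $O_\alpha\subset O'$, with points $z_\alpha\in Q$, such that
$$|\zeta^\ell(z)-\zeta^\ell(z_\alpha)|<\delta\qquad(z\in O_\alpha,\ 0\le\ell\le1).$$
Choose nonnegative $\pi_\alpha\in C_c^\infty(O_\alpha)$ whose sum is at most $1$ everywhere and equals $1$ on $Q$. The finitely many increments
$$v_{m,\alpha}=\pi_\alpha\,(\zeta^{\ell_{m+1}}-\zeta^{\ell_m})$$
sum to $\zeta^1-\zeta^0$.

We add these increments approximately, in lexicographic order of $(m,\alpha)$. Fix $\eta'\in(0,\delta)$. We maintain a smooth $\zeta:O'\to\mathbb R^j$ such that:

- $\zeta-\zeta^0$ is compactly supported in $O'$;
- $\Psi\circ S\circ\zeta$, extended by $\varphi_1$, is attained;
- $\zeta$ is within $\eta'$ of $\zeta^0$ plus the increments treated so far.

At step $(m,\alpha)$, both $\zeta$ and $\zeta+v_{m,\alpha}$ lie within $3\delta$ of $\zeta^{\ell_m}(z_\alpha)$ on $O_\alpha$. Thus, for one index $i$, the function $S_i$ takes the same constant value on the $i$th coordinates of both maps throughout $O_\alpha$. Freezing that value defines a smooth $\Psi':\mathbb R^{j-1}\to\mathbb R^N$ with
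$$\Psi\circ S\circ\zeta=\Psi'\big((\zeta_k)_{k\ne i}\big)\quad\text{on }O_\alpha.$$

The induction hypothesis adds the other $j-1$ components of $v_{m,\alpha}$, with an arbitrarily small error compactly supported in $O_\alpha$. We add the $i$th component exactly, which does not affect $S\circ\zeta$. Choosing the errors to sum to less than $\eta'$ preserves all three conditions.

At the end, $|\zeta-\zeta^1|<\eta'$. Define $u+v'$ to be $S\circ\zeta$ on $O'$ and $u_1$ on $O\setminus O'$. Then $v'\in C_c^\infty(O,\mathbb R^j)$, and the corresponding map is attained. On $O'$, the map $S\circ\zeta^1=\Phi(\tilde f,x,y_1)$ is within $C/\lambda$ of $u+v$. Together with (10), this gives $\sup|v'-v|<\eta$ for small $\eta'$. □

To finish the proof of Theorem 2, apply Proposition 1 to the zero map, with $O=Z$, $j=N$, $\Psi=\mathrm{id}$, and $u=0$. Take $v$ to be a smooth approximation of the prescribed map. □

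### A.4 Proof of Theorem 3

For $l\ge k$, the ordering of singular values gives
$$\sigma_1\cdots\sigma_l\le(\sigma_1\cdots\sigma_k)^{l/k}.\tag{11}$$

(a) By (11) and the area formula, $\mathcal H^D(F(B))\le\operatorname{vol}(B)\,\varepsilon^{D/k}$. A set of diameter $d$ lies in a ball of radius $d$, so $HC_D(F(B))\le2^D\varepsilon^{D/k}$. Apply the content inequality with $R=3c_0D\varepsilon^{1/k}$.

(b) Let $\Omega$ be an open ball in $B\setminus\frac12B$, and let $Z\subset\Omega$ be a round $(D-2)$-sphere, identified with $S^{D-2}$. Theorem 2 gives $F\in C_c^\infty(\Omega,\mathbb R^{D-1})$ and $\iota:S^{D-2}\to\Omega$ with
$$\operatorname{Dil}_2F<\varepsilon,\qquad|F(\iota(z))-z/4|<1/20.$$
Let $J$ be a smooth radial $1$-Lipschitz map from $\mathbb R^{D-1}$ into its ball of radius $1/2$, equal to the identity on the ball of radius $3/10$. Put $T=(J\circ F,0)$.

Then $\operatorname{Dil}_2T<\varepsilon$. The map $T$ vanishes on $\frac12B$, which contains its image. Thus $F_H=(T,0,\dots,0)$, and $\mathcal K_H$ has the same singular values as $dT$. Lemma 1(b) gives $w_{D-2}(F_H)\ge1/4-1/20=1/5$. The last assertion follows from (11). □

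### A.5 Proof of Theorem 4

If $k=1$, then $g\le g_0$, so the diameter and all widths are at most $\pi$. For every $k$, inequality (11) gives $\operatorname{vol}(g)\le\operatorname{vol}(g_0)$. The content inequality then bounds $UW_{D-1}$, and hence $UW_q$ for all $q\ge D-1$.

Now let $k\ge2$ and $q\le D-2$. Identify $B$ with a coordinate ball in $S^D$, and fix $R>1$. Apply Theorem 2 in the interior of $B$, with sufficiently small $\varepsilon$, and extend by zero. We obtain a smooth $F:S^D\to\mathbb R^{D-1}$ and a map $\iota:S^{D-2}\to B$ such that
$$\operatorname{Dil}_2F\le\tfrac12\ \text{ relative to }g_0,\qquad|F(\iota(z))-Rz|\le1.$$

Set $g=F^*g_E+\delta^2g_0$. The two largest eigenvalues of $g$ relative to $g_0$ have product
$$(\sigma_1^2+\delta^2)(\sigma_2^2+\delta^2)\le\tfrac14+2\delta^2\sup\|dF\|^2+\delta^4.$$
This is at most $1$ for small $\delta>0$. Thus $\Lambda^2g\le\Lambda^2g_0$, and (11) gives $\Lambda^kg\le\Lambda^kg_0$.

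The map $F$ is $1$-Lipschitz for $g$. Restricting maps from $S^D$ to $B$, both parts of Lemma 1 give
$$UW_q(S^D,g)\ \ge\ UW_{D-2}(S^D,g)\ \ge\ w_{D-2}(F|_B)\ \ge\ R-1.$$
Since $R$ is arbitrary, the supremum is infinite. □
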